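# Lower Bounds for Declarative Model Updates in 4QL and under the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Małuszyński and Szałas [MS11] asked how the well-supported model of a 4QL program can be obtained, after a database update, from the model held before it. For stratified* DATALOG*, a fixed number of* DATALOG *fixpoint computations per update is enough. We show that this fails for 4QL and for the well-founded semantics, on unordered databases and without counting. The stored data may include the model of any 4QL program, and any other view definable with finitely many variables. We prove that:*

- *for a fixed module-free program, inserting or deleting one fact in a database of size $n$ can require $\Omega(n)$* DATALOG *fixpoint computations with boundedly many variables, which matches evaluation from scratch*
- *when an update retracts an information source with the objects that depend on it, a query can be maintained in stratified* DATALOG *if and only if it can be computed from scratch in that language*
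- *under such retractions, a* DATALOG *query can be maintained without recursion if and only if it is a union of conjunctive queries. This last result holds even with arbitrary aggregates and arbitrary isomorphism-invariant views of fixed arity.*

## 1. Introduction and Preliminaries

The rule language 4QL [MS11] permits negation anywhere in a rule. Atoms take the values $\mathfrak t$ (true), $\mathfrak f$ (false), $\mathfrak i$ (inconsistent) and $\mathfrak u$ (unknown), and programs are interpreted in well-supported models. One of the problems left open in [MS11] is how to use the old model in computing the new one after the database changes.

For stratified DATALOG there is a standard answer. The delete-and-rederive method [GMS93] removes everything that may depend on a deleted fact and then restores what still has a derivation. The method can itself be written as a stratified program [SJ96]. Thus the number of DATALOG fixpoint computations, which we call *phases*, does not depend on the database. One would like such a method for 4QL, whose evaluation in [Sza19] alternates derivation and retraction until nothing changes. The same question arises for the well-founded semantics [VRS91].

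Stratified programs cannot evaluate all well-founded models from scratch [Kol91], but this does not settle the question. Stored data can make up for a weak update language. For example, transitive closure is not first-order definable, yet a first-order formula updates it after an insertion. A stored view may even hold the answers for all sequences of updates of a fixed length. A lower bound has to defeat every choice of such data.

We obtain three results.

- **No bounded number of phases suffices for 4QL** (Theorem 12). For a program with three rules and two facts, a single-fact update can require linearly many phases with boundedly many variables, whichever finite-variable views are stored. Linearly many phases suffice with nothing stored.
- **Stratified updates exist exactly for stratified queries** (Theorem 16). This holds for every query, when updates retract sources and views are finite-variable. The same equivalence holds for linear stratified programs and for first-order logic.
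- **Aggregates cannot remove recursion from any unbounded DATALOG query** under source retractions (Theorem 22). Here views only have to be isomorphism-invariant and of fixed arity.

These results concern declarative update methods and are not bounds on sequential running time. The first two do not cover views or updates that count elements.

Throughout, a *database* is a finite relational structure with a nonempty domain and no built-in order. Updates leave the domain unchanged.

Section 2 reviews earlier work and Section 3 defines update schemes. Sections 4, 5 and 6 prove the three results in turn. Section 7 lists what remains open.

## 2. Related Work

Maintenance by first-order formulas was introduced in [DST95, PI97]. It is powerful enough for directed reachability [DKM+18]. With invented numerical identifiers and very large auxiliary relations, SQL maintains all second-order queries [LW99]. Procedural methods for the well-founded semantics also exist, such as incremental tabling [Swi14].

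Lower bounds are known for local logics with unary auxiliary relations [DLW03]. For quantifier-free updates, they are known for alternating reachability [GMS12], for reachability with invariant initialization [ZS15], and for reachability under definable deletions [SVZ18]. Our source retractions are a simple kind of definable deletion.

The closest setting is that of Grädel and Siebertz [GS12], where the database is unordered and auxiliary relations are initialized by logical formulas. They show that first-order updates cannot maintain equal cardinality or tree isomorphism. Sections 4 and 5 use this kind of initialization but allow recursion in updates. Zeume and Schwentick [ZS17] show that first-order maintenance collapses to first-order definability when the dependencies among auxiliary relations are acyclic. Theorem 16 makes no such assumption, but uses a stronger kind of update.

The separation of stratified programs from fixpoint logic by games is due to Dahlhaus [Dah87] and Kolaitis [Kol91]. Theorem 12 is a dynamic and quantitative counterpart. Theorem 22 extends the theorem of Ajtai and Gurevich [AG94] that first-order definable DATALOG queries are bounded.

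We use several known tools. Sections 4 and 5 rely on extension axioms [Fag76, KV92] and existential pebble games [KV95]. Section 6 uses twisted copies as in [CFI92], bijective games [Hel96], the splitter game [GKS17] and weak colouring numbers [KY03].

## 3. Programs, Views and Update Schemes

### 3.1. *4QL and Games*

An *interpretation* $\mathcal I$ is a set of ground literals. The value $\mathcal I(\ell)$ is $\mathfrak t$, $\mathfrak f$, $\mathfrak i$ or $\mathfrak u$ according as $\mathcal I$ contains only $\ell$, only $\neg\ell$, both or neither. Conjunction and disjunction are minimum and maximum for $\mathfrak f<\mathfrak u<\mathfrak i<\mathfrak t$.

Each ground literal $\ell$ heads at most one rule, with body $body(\ell)$. A variable that occurs only in a body stands for a disjunction over the domain. Facts have body $\mathfrak t$, and we put $body(\ell)=\mathfrak f$ if there is no rule. By Definitions 6 and 9 of [MS11], every well-supported model satisfies

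$$\ell\in\mathcal I\iff \mathcal I(body(\ell))\in\{\mathfrak t,\mathfrak i\}\ \text{ or }\ \mathcal I(body(\neg\ell))=\mathfrak i. \tag{1}$$

DEFINITION 1. — *A* game *is a finite acyclic directed graph, given by facts $pos(x)$ and $move(x,y)$. A position is* won *if it has a move to a lost position, and* lost *otherwise. The* game program *is*

$$
\begin{aligned}
&clash.\qquad \neg clash.\\
&win(x) \;{:}{-}\; (pos(x),\,clash)\ \vee\ (move(x,y),\,lose(y)).\\
&lose(x) \;{:}{-}\; pos(x).\\
&\neg lose(x) \;{:}{-}\; move(x,y),\,\neg win(y).
\end{aligned}
$$

LEMMA 2. — *On every game, the game program has exactly one well-supported model. In it, the pair $(win(x),lose(x))$ has value $(\mathfrak t,\mathfrak i)$ if $x$ is won, and $(\mathfrak i,\mathfrak t)$ if $x$ is lost.*

PROOF — By (1), database facts are $\mathfrak t$, absent moves are $\mathfrak u$, and $clash$ is $\mathfrak i$. Proceed by induction on the length of the longest path from $x$.

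If $x$ is won, the bodies of $win(x)$, $lose(x)$ and $\neg lose(x)$ have values $\mathfrak t$, $\mathfrak t$ and $\mathfrak i$. If $x$ is lost, they have values $\mathfrak i$, $\mathfrak t$ and at most $\mathfrak u$. In both cases (1) gives the stated values.

Conversely, these values satisfy all rules. The model is well-supported by the order that puts facts first and then follows the induction. ■

We do not use the general uniqueness theorem of [MS11]. Under the well-founded semantics, the rule $win(x)\;{:}{-}\;move(x,y),\ \mathrm{not}\ win(y)$ is true of exactly the won positions. So updating either model includes updating the set of won positions.

### 3.2. *Views*

DEFINITION 3. — *A* view *assigns to each database a relation on its domain. It is an* $m$-variable view *if it is definable in $L^m_{\infty\omega}$, that is, in first-order logic with $m$ variables and infinite conjunctions and disjunctions. It is* finite-variable *if it is an $m$-variable view for some $m$.*

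Every fixpoint or *while* query is finite-variable [KV92]. The algorithms of [MS11, Sza19] iterate first-order definable operations. Hence the tuples to which they give any one truth value form a finite-variable view, for every layered 4QL program. The same holds for well-founded models and for the relations comparing the stages of a fixpoint computation.

PROPOSITION 4 (see [KV92]). — *Let $\mathcal F$ be a family of partial isomorphisms from $D$ to $D'$ that is closed under restriction. Suppose that every member with fewer than $m$ elements can be extended within $\mathcal F$ to any element of $D$, and also so that its range includes any element of $D'$. Then the members of $\mathcal F$ preserve all $m$-variable views and their complements.*

### 3.3. *Update Schemes*

DEFINITION 5. — *A* phase *is a constant-free* DATALOG *program whose bodies may also contain equalities, inequalities, and negated atoms over relations that the phase does not define. It computes its least fixpoint, with variables ranging over the domain.*

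*A* stratified program *is a finite sequence of phases. It is* linear *if every body has at most one atom defined in the same phase, and* nonrecursive *if no body has any.*

Nonrecursive programs express exactly the first-order queries.

DEFINITION 6. — *An* update scheme *starts by storing finitely many views of the initial database. After each insertion or deletion of a fact it runs a finite sequence of phases. These may read the old and new databases, the changed fact, the stored relations and the results of earlier phases. Some of the resulting relations are stored, and one is returned as the answer.*

*The scheme* maintains *a query if the answer is always correct. It has* width $m$ *if its views are $m$-variable views and its rules have at most $m$ variables. It is* stratified *if it has a fixed list of stored relations and a fixed stratified program for each kind of update.*

In a general scheme the phases may be chosen in any way, even with full knowledge of the database. Stored relations have to be views only at the start. Later they may depend on the history of updates.

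EXAMPLE 7. — Let $reach$ store the nodes reachable from a root, and let $del$ contain a deleted edge. Delete-and-rederive runs two phases. The first is

$$over(y)\;{:}{-}\;del(x,y),\,reach(x).\qquad over(y)\;{:}{-}\;over(x),\,edge_{old}(x,y).$$

The second is

$$
\begin{aligned}
&reach'(x)\;{:}{-}\;root(x).\qquad reach'(x)\;{:}{-}\;reach(x),\,\mathrm{not}\ over(x).\\
&reach'(y)\;{:}{-}\;reach'(x),\,edge_{new}(x,y).
\end{aligned}
$$

Storing $reach'$ in place of $reach$ gives a stratified scheme. □

## 4. Updating the Well-Supported Model

We construct a layered game whose moves look random. A few updates in its bottom layer make a planted set of positions lost. The stored views do not see this set, and each phase uncovers it in at most one more layer.

Call two nodes *neighbours* if an edge joins them in either direction.

LEMMA 8. — *For every $m\ge1$ there is $w$ such that, for every $N\geq2$, there is a directed graph $L$ of the following form. Its nodes lie in layers $L_0,\dots,L_N$, and edges lead from $L_t$ to $L_{t-1}$. Each $L_t$ is partitioned into a set $K_t$ of* K-nodes *and a set $W_t$ of* W-nodes*. The set $K_0$ has $m$ nodes and every other part has $w$ nodes. Moreover:*

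*(a) No two K-nodes are neighbours.*

*(b) For $t\geq1$, every node of $W_t$ has a neighbour in $K_{t-1}$.*

*(c) Let $X$ consist of $K_0$ and at most $m$ further nodes, and let $Y\subseteq X\cap(L_{t-1}\cup L_{t+1})$. Say that $z$* fits *if $z\notin X$ and $Y$ is the set of neighbours of $z$ in $X$. Then some node of $W_t$ fits, unless $t=1$ and $Y\cap K_0=\emptyset$. If $t\geq1$ and $Y$ contains no K-node, then some node of $K_t$ fits.*

PROOF — We build infinitely many layers and discard those above $N$. Let $E_t$ be the set of edges from $L_t$ to $L_{t-1}$.

Choose $E_1,E_2,E_3$ at random, with all choices independent. Each node of $W_1$ receives a uniformly random nonempty set of neighbours in $K_0$. Every other pair permitted by (a) is an edge with probability $1/2$. For $t\geq4$, let $E_t$ be a copy of $E_{t-2}$.

It suffices to check (c) for $t\leq3$ and for $X$ within the first five layers. This gives $O(w^m)$ requirements for fixed $m$. Each requirement has at least $w-m$ candidate nodes. Since $E_t$ and $E_{t+1}$ are independent, the candidates fit independently, each with probability at least $2^{-2m}$. The probability that some requirement fails is therefore at most
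$$O(w^m)\,(1-2^{-2m})^{w-m},$$
which is less than $1$ for large $w$.

Property (b) holds for $t=1$ by construction. For $x\in W_t$ with $t\geq2$, apply (c) to layer $t-1$ with $X=K_0\cup\{x\}$ and $Y=\{x\}$. ■

The game $G_N$ consists of $L$, an isolated position $o$, and a new position $x'$ with a move $x\to x'$ for each $x\in L_0$. For fixed $m$ it has $O(N)$ positions and moves. We apply one of two sequences of $m$ updates:

- delete the moves $s\to s'$ for $s\in K_0$, or
- insert the moves $s'\to o$ for $s\in K_0$.

In both cases the graph stays acyclic, and at the end $K_0$ is lost and $W_0$ is won. By (a), (b) and induction, *all K-nodes are then lost and all W-nodes are won*.

DEFINITION 9. — *A* local map *is a layer-preserving isomorphism $f$ between induced subgraphs of $L$. We extend it by $f(x')=f(x)'$ and $f(o)=o$, but count only its nodes in $L$. It* preserves *a relation $R$ if $\bar a\in R$ implies $f(\bar a)\in R$ whenever $f(\bar a)$ is defined.*

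*For $j\geq1$, let $\mathcal H_j$ consist of the local maps that:*

- *are the identity on $K_0$ and have at most $m$ further nodes*
- *send K-nodes to K-nodes and W-nodes to W-nodes in layers $0,\dots,j$.*

*A relation is* $j$-blind *if all members of $\mathcal H_j$ preserve it.*

Since $\mathcal H_j$ is closed under inverses, the complement of a $j$-blind relation is $j$-blind. Every $j$-blind relation is also $(j+1)$-blind.

LEMMA 10. — *All $m$-variable views of $G_N$ are $1$-blind. So are the changed facts and all versions of the database relations along either update sequence.*

PROOF — Let $f$ be any local map with fewer than $m$ nodes, and let $x\in L_t$ be outside its domain. Let $X$ be the union of $K_0$ and the range of $f$ in $L$. Let $Y$ consist of the images of the neighbours of $x$ in $L$. If $t=1$, add to $Y$ a node of $K_0$ outside the range of $f$. Such a node exists because $|K_0|=m$. By (c), $f$ extends to $x$.

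The same argument applies to $f^{-1}$. By Proposition 4, local maps with at most $m$ nodes preserve $m$-variable views. A tuple of such a view involves at most $m$ nodes, so all local maps preserve these views.

The updates concern only $o$, the nodes $s\in K_0$ and their copies $s'$. Members of $\mathcal H_1$ are injective and fix these positions, which gives the second claim. ■

LEMMA 11. — *Let $j\ge1$. If a phase has at most $m$ variables per rule and reads only $j$-blind relations, then its results are $(j+1)$-blind.*

PROOF — Let $\mathcal F$ consist of the members of $\mathcal H_j$ that send nodes of $W_{j+1}$ to nodes of $W_{j+1}$. Then
$$\mathcal H_{j+1}\subseteq\mathcal F\subseteq\mathcal H_j.$$

We first show that any $f\in\mathcal F$ with fewer than $m$ nodes outside $K_0$ extends, within $\mathcal F$, to any new node $x\in L_t$. Let $X$ be the range of $f$ in $L$, and let $Y$ consist of the images of the neighbours of $x$ in $L$.

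- *Suppose that $x$ is a W-node or $t>j$.* By (c), we can send $x$ to a node of $W_t$. The exception in (c) does not arise: if $t=1$, then $x\in W_1$, so $Y$ meets $K_0$ by (b).
- *Suppose that $x\in K_t$ and $1\leq t\leq j$.* By (a), its neighbours are W-nodes in layers up to $j+1$. Their images are W-nodes, so by (c) we can send $x$ to a node of $K_t$.

Next we show, by induction on derivations, that $\mathcal F$ preserves the relations defined by the phase. Suppose that a rule instance derives $R(\bar a)$, and that $f\in\mathcal F$ is defined on $\bar a$. Restrict $f$ to $K_0$ and the nodes needed for $\bar a$. Then extend it, one node at a time, to all of the at most $m$ values in the instance.

The extension is injective and belongs to $\mathcal H_j$. It therefore preserves equalities, inequalities, input atoms and negated input atoms. It preserves the remaining body atoms by the induction hypothesis. Thus $R(f(\bar a))$ is derived too.

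Since $\mathcal H_{j+1}\subseteq\mathcal F$, the results are $(j+1)$-blind. ■

THEOREM 12. — *For every $m$ there is $c>0$ such that the following holds for all sufficiently large $n$. There are a game with at most $n$ positions and moves in total, and a sequence of $m$ deletions, such that every scheme of width $m$ maintaining the won positions runs at least $cn$ phases for one of these deletions. The same holds for insertions.*

*In particular, no stratified scheme with finite-variable views maintains the well-supported model of the game program, or the well-founded model of the corresponding rule. From scratch, $3n$ phases with two variables per rule suffice.*

PROOF — Run the scheme on $G_N$ with either update sequence, and let $p$ be the total number of phases. By Lemmas 10 and 11, the final answer is $(p+1)$-blind.

The local map that fixes $K_0$ and sends one node of $W_N$ to one node of $K_N$ belongs to $\mathcal H_{N-1}$. It sends a won position to a lost one. Hence the correct answer is not $(N-1)$-blind, and $p\geq N-1$. Some update therefore takes at least $(N-1)/m$ phases, and we may take $N$ proportional to $n$.

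For the upper bound, start with $lost_0=\emptyset$ and repeat these three phases $n$ times:

$$
\begin{aligned}
won_{j+1}(x)&\;{:}{-}\;move(x,y),\,lost_j(y).\\
open_{j+1}(x)&\;{:}{-}\;move(x,y),\,\mathrm{not}\ won_{j+1}(y).\\
lost_{j+1}(x)&\;{:}{-}\;pos(x),\,\mathrm{not}\ open_{j+1}(x).
\end{aligned}
$$

Repetition $j+1$ classifies every position whose longest path has length at most $j$. ■

REMARK 13. — Stage numbers and time stamps do not affect the bound. Add a second sort of numbers with arbitrary built-in relations. Allow views with numerical columns, provided that fixing these columns always gives an $m$-variable view. The proof goes through with every local map extended by the identity on numbers.

Some restriction on stored data is necessary. Given a successor relation on the domain and its endpoints, a single phase can scan all moves from a position, and so compute the won and lost positions together. □

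## 5. Queries with Stratified Updates

We now turn from one program to all queries. The update considered here is natural in information fusion: a source is discredited, and the objects that depend on it are withdrawn.

DEFINITION 14. — *Let $Q$ be a query over a finite vocabulary $\tau$ of relation symbols of positive arity. A* sourced database *has the additional relations $dep(x,s)$ and $out(s)$. An element $x$ is* live *if no $s$ satisfies both $dep(x,s)$ and $out(s)$.*

*The query $Q^\sharp$ evaluates $Q$ on the $\tau$-database induced by the live elements. It returns the empty relation if there are none. A* retraction *of $s$ inserts the fact $out(s)$.*

If $Q$ is a 4QL query, then so is $Q^\sharp$. A lower module computes $dead(x)\;{:}{-}\;dep(x,s),out(s)$, and the other rules test that $dead(x)$ is $\mathfrak u$. For this larger program a retraction is an ordinary insertion of one fact.

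Put $\sigma=\tau\cup\{dep\}$. A $\sigma$-database has the *$m$-extension property* if the following holds for every set $X$ of fewer than $m$ elements. Every assignment of classical truth values to the $\sigma$-atoms over $X\cup\{y\}$ that contain $y$ is realized by some element $y\notin X$.

We shall hide an arbitrary $\tau$-database $B$ in a database with this property. The surrounding database must itself be definable from $B$, so that it gives the update program no extra power. Its elements have the following *kinds* and *entries*, where $\Gamma$ is a finite set of tags.

| Element | Kind | Entries |
|---|---|---|
| $b\in dom(B)$ | original | $b$ |
| $s_i$, for $1\leq i\leq m$ | $i$ | none |
| $(\gamma,\bar b)\in\Gamma\times dom(B)^{m^2}$ | $\gamma$ | $\bar b$ |

LEMMA 15. — *For every $\tau$ and $m$ there is a finite set $\Gamma$ such that each $\tau$-database $B$ has a $\sigma$-database $D(B)$ on these elements with the following properties.*

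*(a) $D(B)$ has the $m$-extension property.*

*(b) After $s_1,\dots,s_m$ are retracted, the live part is $B$.*

*(c) For each relation symbol and each sequence of kinds, the truth of an atom is given by a quantifier-free $\tau$-formula in the entries of its arguments. This formula does not depend on $B$.*

PROOF — The true atoms without tagged arguments are the facts of $B$ and the atoms $dep(s_i,s_i)$.

For an atom with a tagged argument, its *pattern* records the relation symbol, the sequence of kinds, and all equalities among the entries of its arguments. There are finitely many patterns. We give them truth values at random, once for all $B$.

For each tag and each equality type of $\bar b$, consider the $m$ patterns of the atoms $dep((\gamma,\bar b),s_i)$. Make a uniformly random nonempty subset of them true. Make every other pattern true with probability $1/2$. All these choices are independent. Properties (b) and (c) hold for every outcome.

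For (a), take $X$ with $|X|<m$. Choose a tuple $\bar b\in dom(B)^{m^2}$ that contains:

- every original element of $X$
- for any two distinct elements $(\gamma',\bar b')$ and $(\gamma',\bar b'')$ of $X$ with the same tag, an entry $b'_j$ such that $b'_j\neq b''_j$.

Each member of $X$ is then identified, within $X$, by its kind and by the equalities between its entries and $\bar b$.

Let $\gamma$ be a tag that does not occur in $X$, and put $z=(\gamma,\bar b)$. Distinct atoms over $X\cup\{z\}$ that contain $z$ have distinct patterns. Also, $X$ omits some $s_i$, so the nonemptiness condition excludes no assignment to these atoms. Hence $z$ realizes the desired assignment with probability at least some $\varepsilon>0$ depending only on $m$ and $\sigma$. Different tags $\gamma$ give independent trials.

These events depend only on the kinds in $X$, on the equalities among the entries of $X$ and $\bar b$, and on the desired assignment. Over all $B$, there are $O(|\Gamma|^m)$ such combinations. The probability that (a) fails for some $B$ is thus at most $O(|\Gamma|^m)(1-\varepsilon)^{|\Gamma|-m}$. This is less than $1$ for large $\Gamma$. ■

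THEOREM 16. — *For every query $Q$, the following are equivalent:*

1. *$Q^\sharp$ is maintained under retractions by a stratified scheme with finite-variable views*
2. *$Q$ is computed by a stratified program.*

*The equivalence also holds if both programs are required to be linear, or both nonrecursive.*

PROOF — Given a program for $Q$, compute the live elements by nonrecursive phases. Then run the program with its variables restricted to live elements, and return its answer if a live element exists. No views are needed.

Conversely, take a scheme of width $m$. Start it on $D(B)$ with $out$ empty, and retract $s_1,\dots,s_m$. By Lemma 15(b), the final answer is $Q(B)$. We simulate this run on $B$.

By Lemma 15(a), the partial isomorphisms with at most $m$ elements between any $D(B)$ and $D(B')$ satisfy Proposition 4. Thus membership in an initial view depends only on the atomic type of a tuple. Each view therefore has one quantifier-free definition that is valid in all the databases $D(B)$.

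Represent a relation $R$ on $D(B)$ by relations $R_{\bar\kappa}$ on $B$, one for each sequence $\bar\kappa$ of kinds. The relation $R_{\bar\kappa}$ holds the concatenated entries of those tuples of $R$ that have these kinds. By Lemma 15(c), the following all have quantifier-free representations: equality, the database relations, the initial views, the changed facts and the successive versions of $out$. One nonrecursive phase computes them.

To simulate a phase, make one copy of each rule for every assignment of kinds to its variables. In the copy, replace each variable by $1$, $0$ or $m^2$ variables, according to its kind. Replace each atom by the corresponding component, keeping its sign and treating equality as an input relation. Instances of the copies on $B$ correspond exactly to instances of the rule on $D(B)$. So the new phase computes the representation of the original result. The translation preserves linearity and nonrecursiveness.

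Concatenate the initial phase with $m$ translated copies of the update program, each reading the relations stored by the previous one. In the final answer, the component whose kinds are all original is $Q(B)$. ■

Thus, under retractions and with finite-variable views, the old model gives a 4QL query a stratified update method only if the query could already be computed by a stratified program.

## 6. Views with Aggregates

Practical systems also store counters and other aggregate values. Counting can distinguish elements of the databases used above, so a different argument is needed. We give one for recursion-free updates of DATALOG queries. These are the queries of negation-free, module-free 4QL programs, taken here without constants.

### 6.1. *Aggregate Schemes*

Fix a universe of *values* that is closed under tuples and finite multisets. Values do not contain database elements.

DEFINITION 17. — *A* table *maps the tuples of some fixed length over the domain to values. An* invariant view *assigns a table $T_D$ to each database $D$, so that $T_{D'}(\pi\bar a)=T_D(\bar a)$ for every isomorphism $\pi:D\to D'$. A* step *is an assignment*

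$$T(\bar x):=F\big(\{\!\{(T_1(\bar z_1),\dots,T_l(\bar z_l))\;:\;y\in dom(D)\}\!\}\big),$$

*where the $\bar z_i$ consist of variables from $\bar x,y$, and $F$ is any function from finite multisets to values.*

*An* aggregate scheme *initially stores finitely many invariant views. After each retraction it runs a fixed sequence of steps. These may read equality, the old and new databases, the changed fact, and all stored or previously computed tables.*

Quantifiers, counting, sums and minima are steps. An aggregate over several variables takes several steps. Neither the views nor the functions $F$ have to be computable.

Write $G_B[C]$ for the Gaifman graph of $B$ induced on $C$. Two elements of $C$ are adjacent in it if they occur in a common fact. For $p,p'\in C$, let $B[C,p,p']$ consist of a copy of $B-p$ and a copy of $B-p'$, glued along the elements outside $C$.

In Lemmas 18 and 21, $Q$ is a DATALOG query such that an aggregate scheme maintains $Q^\sharp$. Recall that $Q$ is preserved by homomorphisms.

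LEMMA 18. — *There is $N$ with the following property. If $\bar a\in Q(B)$, the set $C$ contains no element of $\bar a$, and $p,p'$ have distance at least $N$ in $G_B[C]$, then $\bar a\in Q(B[C,p,p'])$.*

PROOF — Let the scheme run $r$ steps per retraction, each with at most $m$ variables including $y$. Put
$$d=m+1,\qquad R=(d+2)r,\qquad N=2^Rd+1.$$
The *level* of $a\in C$ is the minimum of $N$ and its distance from $p$ in $G_B[C]$. Levels of elements in one fact differ by at most $1$.

*The database.* For $g:\{-1,0,\dots,N\}\to\mathbb F_2$, put $\partial g(t)=g(t)+g(t-1)$. For $0\le i<d$, let $P_i$ be the set of $t\in\{0,\dots,N\}$ with $t\equiv i \pmod d$. We use the following *sites* $v$, each with a vector space $V_v$ and a linear function $\lambda_v$ of $g$.

| Site $v$ | $V_v$ | $\lambda_v(g)$ |
|---|---|---|
| $a\in dom(B)\setminus C$ | $\{0\}$ | $0$ |
| $a\in C$, of level $t$ | $\mathbb F_2^2$ | $(g(t),\partial g(t))$ |
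| $q$, of level $0$ | $\mathbb F_2$ | $g(0)$ |
| $q'$, of level $N$ | $\mathbb F_2$ | $g(N)$ |
| $i\in\{0,\dots,d-1\}$ | $\mathbb F_2^{P_i}$ | $\partial g$ restricted to $P_i$ |

The elements of $D$ are the pairs $(v,x)$ with $x\in V_v$. For $a\in dom(B)\setminus C$ we identify $(a,0)$ with $a$. For each fact of $B$ and each $g$, include the fact obtained by replacing every argument $a$ by $(a,\lambda_a(g))$. The relation $out$ is empty, and the dependencies are as follows:

- $(a,(b,e))$ depends on $(i,h)$ if $a$ has a level $t\in P_i$ and $e\neq h(t)$
- $(p,(b,e))$ depends on $(q,b)$
- $(p',(b,e))$ depends on $(q',b)$.

For every $g$, the translation $(v,x)\mapsto(v,x+\lambda_v(g))$ is an automorphism of $D$.

*Two runs.* Retract $(i,0)$ for all $i$. The surviving copies of $a\in C$ are $(a,(0,0))$ and $(a,(1,0))$. A surviving fact that meets levels $t-1$ and $t$ comes from some $g$ with $\partial g(t)=0$, so it does not mix the two copies. Constant functions $g$ supply both copies of each fact. Apart from isolated elements, the live part now consists of two copies of $B$ glued outside $C$.

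In run $\beta\in\{0,1\}$, continue by retracting $(q,0)$ and $(q',\beta)$. In run $0$ one copy of $B$ remains whole, so $\bar a$ is an answer. In run $1$ the live part is $B[C,p,p']$ with additional isolated elements, which do not affect whether $\bar a$ is an answer. It remains to show that the two runs agree on $\bar a$.

*Shifts.* A *$j$-shift* consists of a set $X$ of at most $m$ sites and a bit $\epsilon_v$ for each $v\in X$ that has a level. Its *marks* are the pairs $(level(v),\epsilon_v)$ together with $(0,0)$ and $(N,1)$. We require that marks with different bits have levels more than $2^jd$ apart.

The shift acts on the elements over $X$. It adds $\epsilon_v$ to the first bit at each site with a level, and changes nothing else. Call a table $T^0$ of run $0$ and its counterpart $T^1$ in run $1$ *$j$-matched* if $T^1(f\bar c)=T^0(\bar c)$ for every $j$-shift $f$ defined on $\bar c$. Tables that are $j$-matched are also $(j+1)$-matched.

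Every $0$-shift extends to an automorphism of $D$. Indeed, since $d>m$, some site $i$ is missing from $X$. Strictly between any two consecutive marks with different bits there is a member of $P_i$. Choose one for each such pair, and let $g$ start with $0$ and change its value exactly at the chosen points. The translation by $g$ extends the shift.

Thus the initial views and the unchanged database relations are $0$-matched. So are the changed facts and the versions of $out$, because shifts fix $(i,0)$ and $(q,0)$, and exchange $(q',0)$ with $(q',1)$.

A $(j+1)$-shift on fewer than $m$ sites extends to a $j$-shift on any further site. If the site has no level, there is nothing to choose. If it has level $t$, all marks within distance $2^jd$ of $t$ have the same bit. Use that bit, or $0$ if there is no such mark.

Now consider a step whose inputs are $j$-matched, and a $(j+1)$-shift $f$ defined on a tuple $\bar c$ of values for $\bar x$. Restrict $f$ to the sites of $\bar c$, and extend it separately to each site $v$. Each extension permutes the elements over $v$, so together they give a bijection of the domain. This bijection matches the multiset for $\bar c$ in run $0$ with the multiset for $f\bar c$ in run $1$. Hence the results of the step are $(j+1)$-matched.

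After $R$ steps the answers are $R$-matched. Since $N>2^Rd$, the identity on $\bar a$ is an $R$-shift. So both runs return $\bar a$. ■

### 6.2. *From Splitting to Boundedness*

Fix $N$ as in Lemma 18.

DEFINITION 19. — *A graph is* $0$-shallow *if it is empty. It is* $(h+1)$-shallow *if every nonempty connected subgraph of diameter less than $N$ has a vertex whose removal leaves that subgraph $h$-shallow.*

*The empty graph has* treedepth $0$*. A graph has treedepth at most $h+1$ if every component has a vertex whose removal leaves that component with treedepth at most $h$.*

Both properties are inherited by subgraphs. The next lemma is a standard argument on weak colouring numbers, included for completeness.

LEMMA 20. — *A graph that has a tree decomposition with bags of size at most $k$ is $k^N$-shallow.*

PROOF — Root the decomposition. Order the vertices by increasing depth of their topmost bags, breaking ties arbitrarily. If a path leads from $v$ to some $u<v$ through vertices larger than $v$, then $u$ lies in the topmost bag of $v$. This is because all bags containing the intermediate vertices lie in the subtree rooted at that bag.

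Call $u$ *visible from* $v$ if $u$ is the least vertex on some path from $v$ to $u$ of length less than $N$. By following the successive minima along such a path, we see that at most $k^N$ vertices are visible from $v$.

Suppose that the graph is not $h$-shallow, where $h=k^N$. Then there are connected subgraphs $M_1,\dots,M_h$ of diameter less than $N$ with $M_{j+1}\subseteq M_j-\min M_j$, and there is a vertex $v\in M_h-\min M_h$. The $h$ minima and $v$ itself are $h+1$ distinct vertices visible from $v$, a contradiction. ■

Say that $B^*$ is obtained from $B$ by *replacing $C$ with $C^*$* if its domain is $(dom(B)\setminus C)\sqcup C^*$, and some homomorphism $B^*\to B$ maps $C^*$ into $C$ and is the identity elsewhere.

LEMMA 21. — *Let $\bar a\in Q(B)$, let $C$ contain no element of $\bar a$, and let $G_B[C]$ be $h$-shallow. Then $C$ can be replaced with some $C^*$ so that $\bar a\in Q(B^*)$ and $G_{B^*}[C^*]$ has treedepth at most $h$.*

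PROOF — We use induction on $h$. For $h=0$ there is nothing to do.

For $h>0$, suppose that some component $M$ of the graph on $C$ has two vertices at distance at least $N$. Apply Lemma 18 to $M$. This replaces $M$ by two nonadjacent parts, each with $|M|-1$ vertices. The sum of $3^{|M|}$ over all components decreases, so repeating the operation terminates.

Every component $M$ is now isomorphic to a subgraph of $G_B[C]$ of diameter less than $N$. Choose $v_M$ such that $M-v_M$ is $(h-1)$-shallow. Apply the induction hypothesis to the sets $M-v_M$, one after another.

A replacement creates no edges among the other elements, and none between parts that come from different components. Removing the vertices $v_M$, at most one from each final component, leaves treedepth at most $h-1$. ■

THEOREM 22. — *For every constant-free* DATALOG *query $Q$, the following are equivalent:*

1. *$Q^\sharp$ is maintained under retractions by an aggregate scheme*
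2. *$Q$ is computed from scratch by a fixed sequence of steps*
3. *$Q$ is a finite union of conjunctive queries.*

PROOF — Condition 3 clearly implies 2. Restricting the steps to live elements shows that 2 implies 1.

Assume 1. Let $k\geq1$ bound the number of variables in a rule of $Q$, and put $h=k^N$. Take any $\bar a\in Q(B)$. Unfolding a derivation of $\bar a$ gives a homomorphism $(B',\bar a')\to(B,\bar a)$ with $\bar a'\in Q(B')$, where the derivation tree is a tree decomposition of $B'$ with bags of size at most $k$ (see [AG94]).

Apply Lemmas 20 and 21 to all elements of $B'$ outside $\bar a'$. We obtain $(B^*,\bar a')\to(B,\bar a)$ such that $\bar a'\in Q(B^*)$ and the Gaifman graph of $B^*$ outside $\bar a'$ has treedepth at most $h$.

Write the canonical conjunctive query of $(B^*,\bar a')$ by quantifying elements in the order of their removal, treating different components separately. The resulting formula has quantifier rank at most $h$. It holds of $\bar a$ in $B$, and it implies $Q$ because $Q$ is preserved by homomorphisms.

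Up to equivalence, there are finitely many such formulas with the given free variables. So $Q$ is the union of finitely many of them. ■

## 7. Conclusions

We have studied how far the model held before an update helps a declarative method to compute the next one on unordered databases.

- With finite-variable views and counting-free phases of bounded width, it saves at most a constant factor in the worst-case number of phases for a fixed 4QL program. The same holds for the well-founded semantics.
- Under source retractions, such views do not enlarge the class of queries that stratified, linear stratified or first-order programs can answer.
- Under source retractions, even invariant views with aggregates give recursion-free updates only for those DATALOG queries that need no recursion.

The following questions remain open:

- Does Theorem 12 hold when views may count, or are merely invariant? Our proofs handle recursion in updates and counting in views separately, but not together.
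- Which 4QL queries have stratified schemes under single-fact updates of their original relations?
- What changes if a scheme may invent polynomially many auxiliary objects?
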